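\documentclass{article}

\usepackage[a4paper, margin=1.2in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Tu}{\mathcal{T}_{\mathrm{upd}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tv}[1]{\bigl\|#1\bigr\|_{\mathrm{tv}}}
\newcommand{\err}{\mathrm{err}}
\title{Aliasing in Time-varying MDPs with Intermittent Information:\\ Sharp Thresholds for Learning under Periodic Updates}
\author{Claude}
\date{Autonomous unpublished manuscript}

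\begin{document}

\maketitle

\section*{Abstract}

We consider an agent that controls an unknown, slowly varying, mixing Markov decision process and sees the state only according to a periodic update schedule. For every such schedule that hides some states, we determine how fast the agent can learn. The answer depends on the schedule through one number $\lambda$, which measures how poorly the schedule is imitated by its own time shifts. With $A$ actions, contraction coefficient $\alpha$, drift $\varepsilon$ per step and $d=\lambda\ln A/\ln(1/\alpha)$, the minimax regret against the best policy with the same observations is
\[
T^{\,1-1/\max\{3,\,2+d\}}+T\,\varepsilon^{1/\max\{4,\,2+d\}} .
\]
The upper bound holds up to a polynomial in the number of states and $\ln T$, and the lower bound needs only $O(\ln T)$ states. There are therefore sharp thresholds, at $A^\lambda\alpha=1$ and $A^\lambda\alpha^2=1$, beyond which the rates $T^{2/3}$ and $T\varepsilon^{1/4}$ cost a factor exponential in the number of states. Evenly spaced updates have the worst exponents among schedules that hide the same fraction of states. Hiding every third state already drives the exponent of $T$ to one as mixing slows, while occasional extra updates bring it back to $2/3$.

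\section{Introduction}\label{sec:intro}

We study learning in systems whose dynamics drift and whose state is reported on a fixed, repeating timetable. Time-slotted communication links and duty-cycled sensors are typical examples. The controller must choose an action at every step, including the steps at which it sees nothing.

Musavi and Ornik~\cite{MO} model this situation by a time-varying Markov decision process (TVMDP) in which each update reveals one transition. They ask how the loss relative to a fully informed controller depends on the updates. That loss has two parts. One is the value of the hidden states, which even an agent that knows the dynamics must forgo. The other is the cost of learning, and it is the only part that an algorithm can influence. This leads to our question:

{\centering
\emph{Which property of an update schedule determines how fast an agent can learn to use it?}
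\par}

One might expect the update rate to be the answer, since fewer updates mean fewer samples. However, an update serves two purposes: it supplies feedback, and it supplies data. A good policy may be synchronized with the schedule, so that a transition on which it depends always falls between updates. To see that transition, the agent must run the policy earlier or later, and then the feedback arrives at the wrong moments. We call this conflict \emph{aliasing}.

With full observations, the regret in a communicating MDP is of order $\sqrt T$~\cite{JOA}, and a drift of $\varepsilon$ per step adds a term of order $T\varepsilon^{1/3}$~\cite{BGZ,OGA}. For intermittent updates, \cite{MO} and its sequel~\cite{MPHSO} analyze a particular algorithm built on the estimator of~\cite{OT}, and the sequel uses the analysis to choose update times. Their bounds contain the estimation errors as unevaluated terms, so they give no learning rate, and no lower bound accompanies them.

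Planning under prescribed observation times, with a known model, is studied in~\cite{RS,ZRS}. Learning has been studied for stationary episodic problems in which observations arrive at random. Chen et al.~\cite{Chen} give square-root regret bounds for independently missing observations. Ryabchenko and Mou~\cite{RM} do so for action-triggered observations, given a sufficiently accurate feature map and reports of the accumulated reward. Periodic schedules turn out to behave very differently.

Two known effects enter our rates. In partial monitoring, having to pay for information produces the exponent $2/3$~\cite{CLS}. In off-policy evaluation for partially observed MDPs, Hu and Wager~\cite{HW} obtain an exponent that balances geometric mixing against the exponential cost of reproducing a long action sequence. The ratio defining $d$ expresses a balance of the same kind. Here, however, the agent chooses its own experiments, and the cost of reproducing a policy is set by the geometry of the schedule.

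\paragraph{Our Contribution.}
We define the aliasing coefficient $\lambda$ of a periodic schedule by a finite combinatorial formula. We prove that it determines both regret exponents, in the horizon and in the drift, for every schedule that hides some states, every number of actions and every contraction coefficient. To our knowledge, neither these exponents nor the resulting thresholds between polynomial and exponential dependence on the number of states were known, even for evenly spaced updates and stationary dynamics.

The upper bound uses two tools. A coupling argument transfers a policy to a shifted schedule in a way that survives drift. A multiplicative form of Q-learning then reaches rare states at a constant fraction of the best guaranteed frequency, even when the kernels change by much more than that frequency.

Section~\ref{sec:prob} describes the model, the algorithm and the regret. Section~\ref{sec:regret} states and interprets the results. The appendices contain all proofs.

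\paragraph{Notation.}
We write $\|\mu-\nu\|_{\mathrm{tv}}=\frac12\sum_x|\mu(x)-\nu(x)|$ and $\mathrm{sp}(f)=\max f-\min f$, so that $|\mu f-\nu f|\le\|\mu-\nu\|_{\mathrm{tv}}\,\mathrm{sp}(f)$. A \emph{word} $w$ is a finite sequence of actions, of length $|w|$. For a controlled kernel $P$, the transition matrix obtained by playing $w$ is $P^w$. The Dobrushin coefficient $\delta(K)$ of a stochastic matrix is the largest total variation distance between two of its rows. It satisfies $\delta(KK')\le\delta(K)\delta(K')$ and $\mathrm{sp}(Kf)\le\delta(K)\,\mathrm{sp}(f)$.

The letters $c$ and $C$, with or without subscripts, denote positive constants that depend only on the schedule, $A$ and $\alpha$. Those without subscripts may change from line to line.

\section{Problem Setting}\label{sec:prob}

Let $\mathcal M=(\cS,\cA,T,\{P_t\}_{t=0}^{T-1},\{r_t\}_{t=0}^{T-1})$ be a TVMDP with $S\ge2$ states, actions $\cA=\{1,\dots,A\}$ where $A\ge2$, and horizon $T\ge2$. The agent follows a single trajectory. The reward functions $r_t:\cS\times\cA\to[0,1]$ are known. The kernels are fixed in advance and unknown, and for a known $\varepsilon\in[0,1]$ they satisfy
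\begin{equation}\label{eq:drift}
\tv{P_{t+1}(\cdot\mid s,a)-P_t(\cdot\mid s,a)}\le\varepsilon\qquad\text{for all }t,s,a .
\end{equation}

\begin{assumption}[Mixing]\label{ass:mix}
For a known $\alpha\in(0,1)$ and all $t,s,s',a$,
\[
\tv{P_t(\cdot\mid s,a)-P_t(\cdot\mid s',a)}\le\alpha .
\]
\end{assumption}

This holds whenever the one-step overlap coefficient of~\cite{MO} is at least $1-\alpha$ for all pairs of policies. The instances in our lower bound satisfy that stronger condition.

The update times form a known periodic set $\Tu\subseteq\Z$ containing $0$. As in~\cite{MO}, an update at time $t$ reveals $s_t$ and then $s_{t+1}$. The set of \emph{observed times} is thus
\[
\cO=\Tu\cup(\Tu+1).
\]
At other times rewards accrue, but nothing is revealed. A policy is \emph{admissible} if $a_t$ is a function of an independent random seed and of the states $s_u$ with $u\in\cO\cap[0,t]$.

We assume $\cO\ne\Z$ and let $q\ge3$ be the least period of $\cO$. Define
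\[
o(t)=\max\{u\in\cO:u\le t\},\qquad t^+=\min\{u\in\cO:u>t\},\qquad g(t)=t-o(t).
\]
Thus $g(t)$ is the age of the agent's information at time $t$.

\begin{definition}[Aliasing coefficient]\label{def:alias}
The \emph{staleness} of a shift $j\in\Z$ is
\[
\lambda_j=\tfrac1q\,\bigl|\{0\le i<q:\ g(i+j)>g(i)\}\bigr| .
\]
The shift $j$ \emph{exposes} time $t$ if $t+j\in\cO$ and $g(t+j-1)\le g(t-1)$. The \emph{aliasing coefficient} of the schedule is
\[
\lambda=\max_{t}\ \min_{j\text{ exposes }t}\ \lambda_j .
\]
\end{definition}

Suppose that a plan is executed $j$ steps late. Then $\lambda_j$ is the fraction of its steps at which the information is older than intended. The shift exposes $t$ if the agent now sees the state at step $t$ of the plan, together with the state at one of the steps $o(t-1),\dots,t-1$.

The shift $1-t$ always exposes $t$, and the shift $0$ exposes every $t\in\cO$. The functions $g(\cdot+j)$ and $g$ have the same sum over a period, so $\lambda_j=0$ only if they coincide, that is, only if $q$ divides $j$. Such shifts expose no unobserved time. Hence $\lambda>0$.

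The quantities governing the regret are
\begin{equation}\label{eq:psi}
d=\frac{\lambda\ln A}{\ln(1/\alpha)},\qquad
\psi=T^{-1/\max\{3,2+d\}}+\varepsilon^{1/\max\{4,2+d\}},\qquad
\Lambda=S+\ln T .
\end{equation}

\subsection{Algorithm Development}

For each $t$, fix an exposing shift $j(t)$ of least staleness, depending only on $t\bmod q$, and put
\[
\ell(t)=g\bigl(t+j(t)-1\bigr)+1 .
\]
Then $t+j(t)-\ell(t)$ and $t+j(t)$ are consecutive observed times, and $t-\ell(t)\ge o(t-1)$. The algorithm learns the evolution from $t-\ell(t)$ to $t$ by running experiments $j(t)$ steps out of phase.

Let $L$ be the least positive multiple of $q$ with $2\alpha^L\le1/T$, and set
\[
B=L+q+q\lceil1/\psi\rceil,\qquad \iota=S+\ln(4LSA^qT^3),\qquad \eta=\frac1{L^2\iota}.
\]
Note that $L,\iota\le C\Lambda$. Time is divided into \emph{cycles} $[iB,(i+1)B)$. Cycle $i$ begins with one experiment. At its \emph{planning time} $b=iB+L+q$, the agent computes a plan, which it follows until $\bar b=\min\{(i+1)B,T\}$.

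\subsubsection{Exploration}

There is one \emph{explorer} for each tuple $(v,x,w,m)$ with $v\in\cO\cap[0,q)$, $x\in\cS$, $w\in\cA^{v^+-v}$ and integer $0\le m\le\log_2T$. Their number is $E\le C\Lambda^2$. The explorers take the cycles in turn, so a \emph{round} of $E$ cycles gives each of them one experiment. An explorer with index $m$ restarts every $2^m$ rounds. We call the intervals between its restarts its \emph{epochs}.

In cycle $i$, the explorer $(v,x,w,m)$ takes control at time $iB+v$ and tries to reach $x$ exactly $L$ steps later. The observed times divide these $L$ steps into stages $h=0,\dots,H-1$, where $H\le L$. The explorer keeps a table $Q_h(s,w')$, indexed by stages, states and words of the length of the stage. All entries equal $1$ at the start of an epoch. Write $V_h(s)=\max_{w'}Q_h(s,w')$ for $h<H$, and $V_H(s)=\one\{s=x\}$. At stage $h$ in state $s$, the explorer plays a maximizing word $w'$, observes the resulting state $s'$, and updates
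\begin{equation}\label{eq:update}
Q_h(s,w')\leftarrow\min\Bigl\{1,\ Q_h(s,w')\exp\bigl(\eta\,[V_{h+1}(s')-Q_h(s,w')]\bigr)\Bigr\}.
\end{equation}
At time $iB+v+L$ it starts playing $w$. If the state at that time is $x$, the next observed state is stored as a \emph{sample} of $(x,w)$, dated $iB+v+L$. Other actions before the planning time are arbitrary.

\subsubsection{Estimation}

At a planning time $b$, give the $n$ most recent samples of $(x,w)$ the radius
\begin{equation}\label{eq:radius}
\sqrt{\iota/n}+q\varepsilon\,\bigl(b-\text{date of the oldest of these samples}\bigr).
\end{equation}
Choose $n$ to minimize it, and let $\mathcal U(x,w)$ be the total variation ball of that radius around the empirical distribution of these $n$ samples. If there are no samples, $\mathcal U(x,w)$ contains all distributions.

For each word $w$ with $1\le|w|\le q$, choose a stochastic matrix $\hat P^w$ such that
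\begin{equation}\label{eq:lp}
\delta(\hat P^w)\le\alpha^{|w|},\qquad \hat P^w(\cdot\mid x)\in\mathcal U(x,w)\quad\text{for all }x .
\end{equation}
This is a linear feasibility problem. If it has no solution, take any stochastic matrix with identical rows.

\subsubsection{Planning with the Estimated Kernels}

For $o\in\cO\cap[b,\bar b)$, let $o'=\min\{o^+,\bar b\}$. For a word $w=(w_o,\dots,w_{o'-1})$, define
\begin{equation}\label{eq:phi}
\hat\Phi^w_{o,o}=I,\qquad
\hat\Phi^w_{o,t}=\hat\Phi^w_{o,t-\ell(t)}\,\hat P^{(w_{t-\ell(t)},\dots,w_{t-1})}\quad(o<t\le o').
\end{equation}
The plan is given by the recursion $\hat V_{\bar b}=0$, $\hat V_o(s)=\max_w\hat Z_o(s,w)$, where
\begin{equation}\label{eq:dp}
\hat Z_o(\cdot,w)=\sum_{t=o}^{o'-1}\hat\Phi^w_{o,t}\,r_t(\cdot,w_t)+\hat\Phi^w_{o,o'}\hat V_{o'} .
\end{equation}
Algorithm~\ref{al:main} collects these steps. For a fixed schedule, $A$ and $\alpha$, its running time is polynomial in $S$ and $T$.

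\begin{algorithm}[t]
\caption{Learning by Shifted Experiments}\label{al:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} schedule, horizon $T$, drift bound $\varepsilon$, coefficient $\alpha$, rewards $\{r_t\}$
\FOR{cycles $i=0,1,\dots$ until time $T$}
\STATE Select explorer number $i\bmod E$, say $(v,x,w,m)$
\STATE If $2^m$ divides $\lfloor i/E\rfloor$, reset its table to $1$
\STATE Run its experiment using~\eqref{eq:update}, and store the sample if $x$ is reached
\STATE At time $b=iB+L+q$, solve~\eqref{eq:lp} and~\eqref{eq:dp}
\STATE At each $o\in\cO\cap[b,\bar b)$, play a word maximizing $\hat Z_o(s_o,\cdot)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Dynamic Regret Objective}

For an initial state $s$, let $J^\star_T(s)$ be the optimal expected total reward when the kernels are known and every state is observed. Let $J^{\cO}_T(s)$ be the optimum over admissible policies when the kernels are known, and let $J^{\mathrm{alg}}_T(s)$ be the value achieved by a learning algorithm. The loss studied in~\cite{MO} splits as
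\begin{equation}\label{eq:split}
J^\star_T-J^{\mathrm{alg}}_T=\bigl(J^\star_T-J^{\cO}_T\bigr)+\bigl(J^{\cO}_T-J^{\mathrm{alg}}_T\bigr).
\end{equation}

The first term does not depend on the algorithm, and neither slow drift nor fast mixing makes it small. For example, take $\cS=\cA=\{1,2\}$, independent uniform states, and $r_t(s,a)=\one\{s=a\}$. Then this term is half the number of unobserved times.\footnote{In this example, with zero exploration bonus, the right-hand side of \cite[Theorem~1]{MO} vanishes. That statement therefore needs the state-mismatch term (III), which is bounded in its proof but left out of the final sum. The bound in~\cite{MPHSO} includes such a term. We use neither result.}

Our subject is the second term. Its minimax value is
\[
\cR(S,T,\varepsilon)=\inf_{\mathrm{alg}}\ \sup_{\mathcal M}\ \max_{s\in\cS}\ \bigl(J^{\cO}_T(s)-J^{\mathrm{alg}}_T(s)\bigr).
\]
The supremum is over TVMDPs with $S$ states that satisfy~\eqref{eq:drift} and Assumption~\ref{ass:mix}. The infimum is over admissible algorithms that know everything except the kernels. This is a dynamic regret, because the comparator knows the entire sequence $\{P_t\}$.

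\section{Regret Analysis}\label{sec:regret}

Our main result identifies $T\psi$, defined in~\eqref{eq:psi}, as the minimax rate.

\begin{theorem}\label{th:main}
Fix a periodic schedule with $\cO\neq\Z$, an integer $A\ge2$ and $\alpha\in(0,1)$.
\begin{enumerate}
\item[(i)] For all $S,T\ge2$ and $\varepsilon\in[0,1]$, Algorithm~\ref{al:main} guarantees
\[
\cR(S,T,\varepsilon)\le C\,(S+\ln T)^8\Bigl(T^{\,1-1/\max\{3,2+d\}}+T\varepsilon^{1/\max\{4,2+d\}}\Bigr).
\]
\item[(ii)] For all $T\ge C$, $S\ge C\ln T$ and $\varepsilon\in[0,1]$,
\[
\cR(S,T,\varepsilon)\ge c\,\Bigl(T^{\,1-1/\max\{3,2+d\}}+T\varepsilon^{1/\max\{4,2+d\}}\Bigr).
\]
The bound $\cR(S,T,\varepsilon)\ge c\,(T^{2/3}+T\varepsilon^{1/4})$ needs only $S,T\ge C$. Both lower bounds hold with time-invariant rewards, and with kernels that move to one fixed state with probability at least $1-\alpha$ at every step.
\end{enumerate}
\end{theorem}

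The two maxima in the exponents produce two thresholds.

\begin{corollary}[Thresholds]\label{cor:threshold}
Fix $k\ge8$, and consider the guarantees
\begin{align*}
\cR(S,T,0)&\le f(S)\,(\ln T)^k\,T^{2/3}&&\text{for all }S,T,\\
\cR(S,T,\varepsilon)&\le f(S)\,(\ln T)^k\,T\varepsilon^{1/4}&&\text{for all }S,T,\varepsilon\text{ with }T\varepsilon\ge1 .
\end{align*}
The first holds with a polynomial $f$ if $A^\lambda\alpha\le1$, and the second if $A^\lambda\alpha^2\le1$. When the respective condition fails, every valid $f$ grows at least exponentially in $S$.
\end{corollary}

The next statement evaluates the coefficient for the most natural schedules.

\begin{proposition}[Schedules]\label{prop:sched}
Let $\tau\ge3$ and $M\ge2$ be integers.
\begin{enumerate}
\item[(a)] For every schedule, $\lambda$ is at most the fraction of unobserved times.
\item[(b)] Evenly spaced updates attain this bound: if $\Tu=\tau\Z$, then $\lambda=1-2/\tau$.
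\item[(c)] If updates at the times $1,\dots,\tau-2$ modulo $M\tau$ are added to $\tau\Z$, then $\lambda\le(1-2/\tau)/M$.
\end{enumerate}
\end{proposition}

The proofs are in Appendix~\ref{app:main}. The results can be read as follows.

\begin{itemize}
\item \textbf{Below the thresholds.}
Exposing a hidden transition requires leaving the best policy, so information has a price. One hidden state per period is enough to replace the familiar rates $\sqrt T$ and $T\varepsilon^{1/3}$ by $T^{2/3}$ and $T\varepsilon^{1/4}$.

\item \textbf{Above the thresholds.}
Mixing allows an opportunity that takes $n$ steps to prepare to have probability $\alpha^n$. To inspect it out of phase, the agent must guess about $\lambda n$ actions, and it succeeds with probability about $\alpha^nA^{-\lambda n}=(\alpha^n)^{1+d}$. For large $d$, these rare opportunities dominate the regret. Without drift, the exponent $1-1/(2+d)$ tends to $1$ as $\alpha\to1$, for every fixed schedule with $\cO\ne\Z$.

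\item \textbf{Choice of schedule.}
Take $A=2$, $\alpha=0.99$ and $\varepsilon=0$. An update every third step reveals two of every three states and gives $d\approx22.99$. The best rate with polynomial dependence on $S$ is then about $T^{0.96}$. One more update every $69$ steps gives $d<1$, by Proposition~\ref{prop:sched}(c) with $M=23$, and the rate becomes $T^{2/3}$. Extra updates cannot increase the first term of~\eqref{eq:split}.

\item \textbf{Scope.}
The theorem determines exponents. Its constants can be exponential in $q$, and we have not optimized the power of $S+\ln T$. Above the thresholds, it does not settle the regime in which $S$ is much smaller than $\ln T$. It is also essential that hidden rewards are not reported later. With such reports, one could treat words as actions of a fully observed MDP.
\end{itemize}

\appendix

\section{Helper Lemmas}\label{app:helper}

We begin with a standard dynamic programming fact. For a set of times $D$, let $\lfloor i\rfloor_D$ be its largest element not exceeding $i$.

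\begin{lemma}[Rules based on the last observation]\label{lem:dp}
Fix a kernel $P$, times $t_0<t_1$, a set $D\subseteq[t_0,t_1)$ containing $t_0$, a target $x$, and a set of allowed transitions $(s,a,s')$. Consider all processes $(y_i,a_i)$, adapted to some filtration $(\mathcal G_i)$, such that
\[
y_{t_0}=z,\qquad \Pr(y_{i+1}=\cdot\mid\mathcal G_i)=P(\cdot\mid y_i,a_i),\qquad a_i\text{ is }\mathcal G_{\lfloor i\rfloor_D}\text{-measurable}.
\]
The probability that $y_{t_1}=x$ and all transitions are allowed is maximized, for all $z$ at once, by a deterministic rule $a_i=\pi_i(y_{\lfloor i\rfloor_D})$.
\end{lemma}

\begin{proof}
Given $\mathcal G_u$ with $u\in D$, the word played until the next element of $D\cup\{t_1\}$ is fixed. The conditional law of the path over that interval depends only on this word and on $y_u$. Backward induction over $D$, maximizing over words, proves the claim.
\end{proof}

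Define the \emph{reachability} $p(t,x;P)$ as the maximum in Lemma~\ref{lem:dp}, taken also over $z$, when all transitions are allowed and
\[
t_1=t-\ell(t),\qquad t_0=t_1-L,\qquad D=\{t_0\}\cup\bigl(\cO\cap[t_0,t_1)\bigr).
\]

The next lemma shows that a state reachable in phase is also reachable out of phase. It gives a trade-off that is needed under drift: when the shift loses a large factor $\beta^{-d}$, the route can avoid transitions below a correspondingly larger threshold $\theta$. Guessing actions uniformly is the device of~\cite{KMN}.

\begin{lemma}[Transfer to a shifted schedule]\label{lem:transfer}
Let $P$ satisfy Assumption~\ref{ass:mix}, and suppose $p=p(t,x;P)\ge2\alpha^L$. Put $u=\alpha p/(2L)$ and $v=t+j(t)-\ell(t)$. There is $\beta\in[u,1]$ with the following property. Call $(s,a,s')$ \emph{heavy} if
\[
P(s'\mid s,a)\ge\theta:=\frac{\alpha u}{2SL\beta}.
\]
Some rule, which chooses a word from the current state at each time in $\cO\cap[v-L,v)$, reaches $x$ at time $v$ through heavy transitions with probability at least $\frac14A^{-2q}u\beta^d$, from every state at time $v-L$.
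\end{lemma}

\begin{proof}
Let $t_1=t-\ell(t)$. We use relative times $i\in[-L,0]$, which stand for $t_1+i$ in phase and for $v+i$ after the shift. For $1\le k\le L$, let
\[
D_k=\{-k\}\cup\{-k<i<0:\ t_1+i\in\cO\text{ or }v+i\in\cO\},\qquad \theta_k=\frac{p\,\alpha^{2-k}}{4SL^2}.
\]
Let $F_k(z)$ be the maximum in Lemma~\ref{lem:dp} on $[-k,0]$, with $D=D_k$, target $x$, and transitions of probability at least $\theta_k$ allowed. Let $z_k$ minimize $F_k$, and choose $z_0\ne x$.

\emph{Coupling.}
Let $Y^{L+1}$ be a process on $[-L,0]$ that attains $p$, with actions $a_i$. For $0\le k\le L$, start a copy $Y^k$ in state $z_k$ at time $-k$, and drive it by the same actions. At each step, move the existing copies in decreasing order of $k$. The move of $Y^k$ is drawn given that of $Y^{k+1}$, according to a maximal coupling of their transition laws.

Each copy follows $P$ in the joint filtration. Neighboring copies stay equal once they meet. While they differ, they still differ after the next step with conditional probability at most $\alpha$.

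It follows that $\Pr(Y^L_0=x)\ge p-\alpha^L\ge p/2$. Since $Y^0_0\ne x$, there is $k\in\{1,\dots,L\}$ for which the event
\[
G=\{Y^k_0=x,\ Y^{k-1}_0\ne x\}
\]
has probability at least $p/(2L)$. On $G$, these two copies fail to meet during $k-1$ steps. Hence $\alpha^{k-1}\ge p/(2L)$. Set $\beta=\alpha^k$. Then $\beta\in[u,1]$ and $\theta_k=\theta$.

\emph{Removing light transitions.}
At a given step, $Y^k$ makes a transition that is not heavy with conditional probability at most $S\theta$. The event $G$ also requires the two copies to fail to meet at $k-2$ or more other steps. The probability that $G$ occurs and some transition of $Y^k$ is not heavy is therefore at most
\[
kS\theta\alpha^{k-2}\le\frac p{4L}.
\]
For $i\ge-k$, the action $a_i$ is determined by the joint history at time $\lfloor i\rfloor_{D_k}$. Lemma~\ref{lem:dp} thus gives $F_k(z)\ge F_k(z_k)\ge p/(4L)$ for every $z$. Let $\pi$ be a rule attaining $F_k$.

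\emph{Running $\pi$ after the shift.}
Before time $-k$, play arbitrary fixed actions. All these transitions are heavy with probability at least $1-LS\theta\ge1/2$. At a time $i\ge-k$, follow $\pi$ if $v+\lfloor i\rfloor_{D_k}\in\cO$, and otherwise guess an action uniformly. This policy uses only observations of the shifted schedule.

At most $q$ guesses have $\lfloor i\rfloor_{D_k}=-k$. At any other guess, $t_1+\lfloor i\rfloor_{D_k}\in\cO$, and so $g(v+i)>g(t_1+i)$. Since $v-t_1=j(t)$, there are at most $\lceil k/q\rceil q\lambda_{j(t)}\le\lambda k+q$ such times. Each path of states and actions of $\pi$ therefore keeps at least a fraction $A^{-\lambda k-2q}=A^{-2q}\beta^d$ of its probability. The success probability is at least
\[
\frac12\cdot\frac p{4L}\cdot A^{-2q}\beta^d\ge\frac14A^{-2q}u\beta^d .
\]
Lemma~\ref{lem:dp}, applied with $D=\cO\cap[v-L,v)$, gives a rule of the stated form that does at least as well.
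\end{proof}

The last helper lemma analyzes~\eqref{eq:update}. Its combination of optimism and telescoping follows the pattern of optimistic Q-learning~\cite{SLWLL,JABJ}, and competing with a worst-case value under changing transitions appears in~\cite{TWYS}. We need a multiplicative guarantee, because the target probability may be very small.

\begin{lemma}[Exploration above a fixed kernel]\label{lem:explore}
Run~\eqref{eq:update} for $N\le T$ experiments, starting from the all-ones table. Suppose that the outcome of playing $w$ from $s$ at stage $h$, conditionally on the past, always has a law that dominates a fixed substochastic vector $\underline P_h(\cdot\mid s,w)$. Define
\[
V^*_H(s)=\one\{s=x\},\qquad Q^*_h=\underline P_hV^*_{h+1},\qquad V^*_h(s)=\max_wQ^*_h(s,w).
\]
With probability at least $1-T^{-2}$, the number of experiments that reach $x$ is at least
\[
e^{-3}N\min_sV^*_0(s)-LSA^q\,\eta^{-1}\ln(N+1).
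\]
\end{lemma}

\begin{proof}
For one update, write $Q$ for the entry before the update and $Y=V_{h+1}(s')\in[0,1]$ for its target.

\emph{A pathwise bound.}
An update raises $\ln Q$ by at most $\eta(Y-Q)$. It raises $1/Q$ by at most $(e^{\eta Q}-1)/Q\le2\eta\le1$, so entries stay at least $1/(N+1)$. The updates of any one entry therefore satisfy
\[
\sum(Y-Q)\ge-\eta^{-1}\ln(N+1).
\]
There are at most $LSA^q$ entries. Within an experiment, the target of one stage equals the entry selected at the next stage. The terms $Y-Q$ of that experiment thus sum to its success indicator minus the value of $V_0$ at its initial state. It remains to show that $V_0\ge e^{-3}V^*_0$ throughout.

\emph{Optimism.}
Let $\kappa=1/L$. Say that a \emph{violation} occurs when some entry satisfies $Q_h(s,w)<e^{-3\kappa(H-h)}Q^*_h(s,w)$. Fix an entry and put $\nu=e^{-3\kappa(H-h-1)}Q^*_h(s,w)$. Before the first violation, its targets have conditional mean at least $\nu$.

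Call an update of this entry \emph{low} if no violation has yet occurred and $Q\le e^{-\kappa}\nu$. For a low update, convexity and $1-e^{-\kappa}\ge\kappa e^{-\kappa}$ give
\[
\E\bigl[e^{\kappa(Q-Y)}\mid\text{past}\bigr]\le\exp\bigl(\kappa Q-(1-e^{-\kappa})\nu\bigr)\le1 .
\]
For each $n$, the product of $e^{\kappa(Q-Y)}$ over the low updates, from the $n$th update of the entry onward, is therefore a nonnegative supermartingale. It ever exceeds $e^\iota$ with probability at most $e^{-\iota}$.

Suppose the first violation occurs at this entry, so that the entry falls below $e^{-3\kappa}\nu$. The entry starts above $e^{-\kappa}\nu$, and an update lowers its logarithm by at most $\eta\le\kappa$. Hence the violation ends a run of consecutive low updates that began above $e^{-2\kappa}\nu$. None of them is truncated at $1$. Over this run $\eta\sum(Q-Y)>\kappa$, so the product exceeds $e^{\kappa^2/\eta}=e^\iota$.

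A union bound over entries and over $n$ shows that a violation has probability at most $LSA^qTe^{-\iota}\le T^{-2}$. Since $\kappa H\le1$, the proof is complete.
\end{proof}

\section{Proof of Theorem~\ref{th:main}}\label{app:main}

We state three lemmas and deduce the results of Section~\ref{sec:regret} from them. The first two are proved in Appendix~\ref{app:upper}, and the third in Appendix~\ref{app:lower}.

\paragraph{Upper bound.}
Regret never exceeds $T$, so throughout the proof of part~(i) we may assume $\psi\le1/\Lambda$. Then $1/\psi\le B\le C/\psi$. For a planning time $b<T$, define
\[
\gamma_b=\psi\sqrt{T/b},\qquad
\err_t(x)=\max_{w\in\cA^{\ell(t)}}\tv{\hat P^w(\cdot\mid x)-P_b^w(\cdot\mid x)} .
\]

\begin{lemma}[Estimation]\label{lem:est}
With probability at least $1-2/T$, the estimates at every planning time $b<T$ satisfy
\begin{equation}\label{eq:acc}
p(t,x;P_b)\,\err_t(x)\le C\Lambda^7\gamma_b\qquad\text{for all }t\text{ and }x .
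\end{equation}
\end{lemma}

\begin{lemma}[Planning]\label{lem:plan}
Fix a planning time $b<T$ and matrices with $\delta(\hat P^w)\le\alpha^{|w|}$ that satisfy~\eqref{eq:acc}. Then $\mathrm{sp}(\hat V_b)\le1/(1-\alpha)$. Given its history up to $b$, any admissible policy has expected reward at most $\hat V_b(s_b)+C\Lambda^8B\gamma_b$ on $[b,\bar b)$. The policy that maximizes~\eqref{eq:dp} has expected reward at least $\hat V_b(s_b)-C\Lambda^8B\gamma_b$.
\end{lemma}

Whether~\eqref{eq:acc} holds at $b$ is determined by the algorithm's history up to $b$. Fix a history for which it holds. Apply Lemma~\ref{lem:plan}, with the resulting matrices, to the algorithm and to an independent run of the optimal admissible policy. Their expected rewards on $[b,\bar b)$ differ by at most $1/(1-\alpha)+C\Lambda^8B\gamma_b$ in favor of the latter.

Each experiment costs at most $L+q$, and failures of~\eqref{eq:acc} cost at most $2$ in total expectation. Since $B\gamma_b\ge1$, the regret is at most
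\[
2+L+q+C\Lambda^8\sum_bB\gamma_b .
\]
The planning times are positive and $B$ apart, so $\sum_bb^{-1/2}\le1+2\sqrt T/B$. Using $\psi\ge T^{-1/3}$, we obtain
\[
\sum_bB\gamma_b\le B\psi\sqrt T+2\psi T\le C\psi T .
\]
This proves part~(i).

\paragraph{Lower bound.}
Let $t^*$ attain the maximum in Definition~\ref{def:alias}. Since $\lambda>0$, we have $t^*\notin\cO$. Call an integer $n$ a \emph{depth} if $n\equiv t^*\pmod q$, $n\ge3q$ and $\alpha^{n-2q}\le1/4$.

\begin{lemma}[Hard instances]\label{lem:lower}
There is $c_0\in(0,1/8]$ with the following property. Let $n$ be a depth, let $\Delta\in(0,1/2]$, and let $W$ be an integer with $4n\le W\le T$. Suppose that $W=T$ or $\varepsilon W\ge2\Delta$, and that
\[
S\ge A^q(n+1),\qquad W\alpha^{n(2+d)}\Delta^3\le c_0 .
\]
Then $\cR(S,T,\varepsilon)\ge c\,\alpha^n\Delta T$, on instances of the kind described in Theorem~\ref{th:main}(ii).
\end{lemma}

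Let $C_0$ be sufficiently large and $T\ge C_0$. We apply the lemma twice, taking $W=T$ both times if $\varepsilon=0$.

First, let $n$ be the least depth, $W=\min\{T,\lceil C_0\varepsilon^{-3/4}\rceil\}$ and $\Delta=(c_0/W)^{1/3}$. If $W<T$, then $\varepsilon W\ge C_0\varepsilon^{1/4}\ge2\Delta$. A constant number of states suffices, and we get
\[
\cR(S,T,\varepsilon)\ge cTW^{-1/3}\ge cT\max\{T^{-1/3},\varepsilon^{1/4}\}.
\]

Second, let $\Delta=1/2$ and $W=\min\{T,\lceil C_0/\varepsilon\rceil\}$, and let $n$ be the least depth with $\alpha^{n(2+d)}\le c_0/W$. Then $n\le C\ln W\le W/4$ and $\alpha^n\ge cW^{-1/(2+d)}$. Now $C\ln T$ states suffice, and we get
\[
\cR(S,T,\varepsilon)\ge cT\max\{T^{-1/(2+d)},\varepsilon^{1/(2+d)}\}.
\]
The largest of the four quantities inside these maxima is at least $\psi/2$. This proves part~(ii). \qed

\begin{proof}[Proof of Corollary~\ref{cor:threshold}]
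The two conditions say that $d\le1$ and $d\le2$, respectively. The positive statements follow from part~(i), since $T\varepsilon\ge1$ implies $\psi\le2\varepsilon^{1/\max\{4,2+d\}}$. For the converses, apply part~(ii) with large $S$ and $T=\lfloor e^{S/C}\rfloor$. If $d>1$, the choice $\varepsilon=0$ gives $f(S)(\ln T)^k\ge cT^{1/3-1/(2+d)}$. If $d>2$, the choice $\varepsilon=1/T$ gives $f(S)(\ln T)^k\ge cT^{1/4-1/(2+d)}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sched}]
(a) The inequality $g(i+j)>g(i)$ forces $i+j\notin\cO$.

(b) Here $q=\tau$ and $g(i)=\max\{i-1,0\}$ for $0\le i<\tau$. For $t=\tau-1$ we have $g(t-1)=\tau-3<g(-1)$. An exposing shift must therefore have $t+j\equiv1$, that is, $j\equiv2\pmod\tau$. Since $g(i+2)>g(i)$ for $0\le i\le\tau-3$, we get $\lambda\ge1-2/\tau$. Part~(a) gives equality.

(c) Let $g_0$ be the age function of the schedule $\tau\Z$. Then $g\le g_0$, with equality except at the $\tau-2$ newly observed times in each period $M\tau$. If $\tau$ divides $j$, then $g(i+j)\le g_0(i)$, so $\lambda_j\le(\tau-2)/(M\tau)$. Every unobserved time is exposed by the multiple of $\tau$ that moves it into $\{2,\dots,\tau-1\}$.
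\end{proof}

\section{Analysis of Estimation and Planning}\label{app:upper}

\begin{proof}[Proof of Lemma~\ref{lem:est}]
\emph{The good event.}
Conditionally on the past, a sample of $(x,w)$ has the law obtained by playing $w$ from $x$ at its date. Apply the Azuma--Hoeffding inequality to every pair $(x,w)$, every subset of $\cS$, and every range of consecutive sample indices. Except with probability $2SA^q\cdot2^S\cdot T^2e^{-2\iota}\le1/T$, the empirical distribution of any $n$ consecutive samples is within $\sqrt{\iota/n}$ of the average of their conditional laws.

For a sample dated $t'$ and collected by time $b$, that law is within $q\varepsilon(b-t')$ of $P_b^w(\cdot\mid x)$. Hence $P_b^w$ is feasible in~\eqref{eq:lp}. For every available $n$, the error of $\hat P^w(\cdot\mid x)$ is then at most twice the radius~\eqref{eq:radius}.

Apply Lemma~\ref{lem:explore} to each completed epoch of each explorer. Take $\underline P_h$ to be the entrywise minimum of the true stage-$h$ kernels over the experiments of that epoch. These kernels are deterministic. There are at most $T$ such epochs, so all the conclusions hold except with probability $1/T$. We work on the intersection of the two good events.

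\emph{Choice of a window.}
Fix $b,t,x$ and $w\in\cA^{\ell(t)}$. Write $p=p(t,x;P_b)$, $u=\alpha p/(2L)$ and $\gamma=\gamma_b$. Let $C_1\ge1$ be a large constant. If $u\le C_1\Lambda^6\gamma$, then $p\le C\Lambda^7\gamma$, and~\eqref{eq:acc} holds because errors are at most $1$.

Otherwise $p\ge u\ge\gamma\ge\psi\ge1/T\ge2\alpha^L$. Take $v,\beta,\theta$ from Lemma~\ref{lem:transfer} for the kernel $P_b$, and set
\[
W=\min\Bigl\{\frac{\theta}{2L\varepsilon},\ \frac{\gamma}{u\varepsilon},\ b\Bigr\},
\]
with $W=b$ if $\varepsilon=0$. We claim that
\begin{equation}\label{eq:window}
\psi Wu\beta^d\ge\frac{\alpha}{4SL^2}\Bigl(\frac u\gamma\Bigr)^2 .
\end{equation}
We have $\psi\le u\le\beta\le1$, and the definition of $\psi$ gives
\[
\psi^{\max\{2,d\}}/\varepsilon\ge\psi^{-2}\ge\gamma^{-2},\qquad T\psi^{\max\{3,2+d\}}\ge1 .
\]
Recall also that $b=T\psi^2/\gamma^2$. For the three possible values of $W$, the left side of~\eqref{eq:window} is, respectively,
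\begin{align*}
\frac{\alpha u^2}{4SL^2}\cdot\frac{\psi\beta^{d-1}}{\varepsilon}
&\ge\frac{\alpha u^2}{4SL^2}\cdot\frac{\psi^{\max\{1,d\}}}{\varepsilon}
\ge\frac{\alpha}{4SL^2}\cdot\frac{u^2}{\gamma^2},\\
\frac{\psi\gamma\beta^d}{\varepsilon}
&\ge u^2\,\frac{\psi^2u^{d-2}}{\varepsilon}
\ge u^2\,\frac{\psi^{\max\{2,d\}}}{\varepsilon}\ge\frac{u^2}{\gamma^2},\\
\frac{T\psi^3u\beta^d}{\gamma^2}
&\ge\frac{u^2}{\gamma^2}\,T\psi^3u^{d-1}
\ge\frac{u^2}{\gamma^2}\,T\psi^{\max\{3,2+d\}}\ge\frac{u^2}{\gamma^2}.
\end{align*}
This proves the claim.

\emph{Counting samples.}
Put $\mu=\frac18A^{-2q}u\beta^d$. A round lasts $EB\le C\Lambda^2/\psi$ steps, so~\eqref{eq:window} yields
\begin{equation}\label{eq:count}
\frac{\mu W}{EB}\ge\frac{c}{\Lambda^5}\Bigl(\frac u\gamma\Bigr)^2\ge cC_1^2\Lambda^7 .
\end{equation}
For large $C_1$, this implies $W\ge2EB$. Let $m$ be the largest integer with $2^{m+1}EB\le W$. The interval $[b-W,b]$ contains a complete epoch of the explorer $(v\bmod q,x,w,m)$. That epoch has $2^m\ge W/(4EB)$ experiments.

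On this interval, each transition probability is within $\varepsilon W\le\theta/(2L)$ of its value under $P_b$. Every heavy transition thus keeps at least a fraction $1-1/(2L)$ of its probability. Since $(1-1/(2L))^L\ge1/2$, Lemma~\ref{lem:transfer} shows that $\min_sV^*_0(s)\ge\mu$ for this epoch.

The additive loss in Lemma~\ref{lem:explore} is at most $C\Lambda^6$. By~\eqref{eq:count}, for large $C_1$, the number of samples of $(x,w)$ dated in $[b-W,b]$ is therefore
\[
n\ge c\,\Lambda^{-5}(u/\gamma)^2 .
\]
Their radius is at most $\sqrt{\iota/n}+q\varepsilon W\le C\Lambda^3\gamma/u$. Multiplying twice this radius by $p=2Lu/\alpha$ gives at most $C\Lambda^4\gamma$, which proves~\eqref{eq:acc}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:plan}]
By~\eqref{eq:phi}, $\delta(\hat\Phi^w_{o,t})\le\alpha^{t-o}$. The span of a maximum of functions is at most the largest of their spans, so
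\[
\mathrm{sp}(\hat V_o)\le\sum_{i=0}^{o'-o-1}\alpha^i+\alpha^{o'-o}\,\mathrm{sp}(\hat V_{o'}).
\]
Backward induction gives $\mathrm{sp}(\hat V_o)\le1/(1-\alpha)$.

Let $\Phi^w_{o,t}$ be the true transition matrix from $o$ to $t$ under $w$. Let $Z_o$ be given by~\eqref{eq:dp} with $\Phi$ in place of $\hat\Phi$, keeping $\hat V_{o'}$. Writing $t'=t-\ell(t)$ and $w'=(w_{t'},\dots,w_{t-1})$, we have
\[
\hat\Phi^w_{o,t}-\Phi^w_{o,t}
=\bigl(\hat\Phi^w_{o,t'}-\Phi^w_{o,t'}\bigr)\hat P^{w'}
+\Phi^w_{o,t'}\bigl(\hat P^{w'}-\Phi^{w'}_{t',t}\bigr).
\]
The rows of $\Phi^{w'}_{t',t}$ are within $q\varepsilon B$ of those of $P_b^{w'}$. Iterating the identity and using the span bound, we obtain
\begin{equation}\label{eq:bellman}
|Z_o(s,w)-\hat Z_o(s,w)|\le\Bigl(q+\frac1{1-\alpha}\Bigr)\sum_{t=o+1}^{o'}\Bigl[\bigl(\Phi^w_{o,t-\ell(t)}\err_t\bigr)(s)+q\varepsilon B\Bigr].
\end{equation}

Take an admissible policy, and condition on its seed and its history up to $b$. The word $w^{(o)}$ that it plays on $[o,o')$ is determined at time $o$. Telescoping gives
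\[
\E\sum_{t=b}^{\bar b-1}r_t(s_t,a_t)-\hat V_b(s_b)=\E\sum_o\bigl[Z_o(s_o,w^{(o)})-\hat V_o(s_o)\bigr].
\]
Moreover $\hat Z_o(s_o,w^{(o)})\le\hat V_o(s_o)$, with equality for the maximizing policy. By~\eqref{eq:bellman}, both assertions follow once we show that
\begin{equation}\label{eq:sumerr}
\sum_{t=b+1}^{\bar b}\bigl(\E\,\err_t(s_{t-\ell(t)})+q\varepsilon B\bigr)\le C\Lambda^8B\gamma_b .
\end{equation}

For $t<b+L+q$, bound the error by $1$. For later $t$, condition on the full history at time $t-\ell(t)-L$ and replace the next $L$ kernels by $P_b$. This changes any probability by at most $L\varepsilon B$. By the definition of reachability,
\[
\Pr(s_{t-\ell(t)}=x)\le p(t,x;P_b)+L\varepsilon B .
\]
Summing over $x$ and using~\eqref{eq:acc} gives $\E\,\err_t(s_{t-\ell(t)})\le CS\Lambda^7\gamma_b+SL\varepsilon B$. Since $\varepsilon B\le C\psi^3\le C\gamma_b$ and $B\gamma_b\ge1$, inequality~\eqref{eq:sumerr} follows.
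\end{proof}

\section{Analysis of the Hard Instances}\label{app:lower}

The construction resembles the combination locks used for partially observed MDPs~\cite{KAL}. Here the combination is redrawn on each attempt and displayed in the state, so the lock is easy to open in phase. The unknown parameter lies behind it and can be seen only out of phase. To handle drift, we use independent blocks as in~\cite{BGZ}.

\begin{proof}[Proof of Lemma~\ref{lem:lower}]
Write $p=\alpha^n$ and $n_0=o(n)$. Then $n_0\ge3q$ and $n-q<n_0<n$. We specify payoffs in $[-1,1]$ and use the rewards $(1+\text{payoff})/2$. Unspecified payoffs are zero.

\emph{Step 1: the instances.}
States are arranged in layers $0,\dots,n$. Layer $0$ consists of the initial state, called \emph{home}. At every step, independently with probability $1-\alpha$, the process is reset to home. Otherwise it moves as described below. Payoffs do not depend on resets.

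\begin{itemize}
\item \emph{Corridor}, $0\le i<q$. Each layer has one state. Action $1$ advances to the next layer, and other actions lead home.

\item \emph{Gates}, $q\le i<n_0$. A state is $(i;m_i,\dots,m_{i^+-1})$, with letters in $\cA$. On entry to a gate layer $i\in\cO$, its letters are drawn independently and uniformly. Action $m_i$ advances and deletes that letter. Any other action has payoff $-1$ and leads home.

\item \emph{Memory}, $n_0\le i<n$. A state is $(i;x)$. The sign $x\in\{\pm1\}$ is drawn uniformly on entry to layer $n_0$ and then retained. Every action advances.

\item \emph{Outcome}, $i=n$. A state is $(n;y)$ with $y\in\{\pm1\}$. It has payoff $y$ and leads home. Given that it is entered from $(n-1;x)$ by action $a$ at time $t$,
\[
\E\,y=\zeta_t\,x\,\chi(a),\qquad\text{where }\chi(1)=1\text{ and }\chi(a)=-1\text{ for }a\ne1 .
\]
\end{itemize}

There are at most $A^q(n+1)$ states. Any remaining states are unreachable and lead home. The resets ensure Assumption~\ref{ass:mix}.

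Divide time into blocks $[kW,(k+1)W)$. In block $k$, let $\zeta_t=\omega_kz_t$, where the $\omega_k$ are independent uniform signs and
\[
z_t=\Delta\quad\text{if }W=T,\qquad
z_t=\Delta\min\Bigl\{1,\frac{4\,\mathrm{dist}(t,W\Z)}W\Bigr\}\quad\text{if }W<T .
\]
The drift is zero in the first case and at most $2\Delta/W\le\varepsilon$ in the second.

For $j\ge0$, say that \emph{run $j$ reaches layer $i$} if $s_{j+i}$ lies in layer $i$. Every nonzero payoff belongs to exactly one run. Run $j$ is \emph{aligned} if $q$ divides $j$, and \emph{complete} if $j+n<T$. A complete run belongs to the block containing $j+n-1$.

\emph{Step 2: the comparator.}
At an observed time $t$, suppose the state lies in a layer $i\equiv t\pmod q$. Until $t^+$, the comparator plays the actions that would advance this run if there were no reset. In layer $n-1$ it chooses $a$ with $x\chi(a)=\omega_k$, where $k$ is the current block. Since $i\in\cO$, the observed state contains all the letters, or the sign, needed until $t^+$. If instead $i\not\equiv t\pmod q$, the comparator plays action $2$ until $t^+$.

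Consecutive observed times are fewer than $q$ steps apart, so the corridor cannot be crossed between a return home and the next observation. By induction, a run that is not aligned never leaves the corridor. The comparator therefore never pays a gate penalty.

At each multiple $j$ of $q$, the state is home with probability at least $1-\alpha$. Each complete aligned run $j$ thus earns at least $(1-\alpha)p\,z_{j+n-1}$ in expectation. Because $W\ge4n$, every full block has at least $W/(4q)$ such runs with $j+n-1$ in its middle half, where $z=\Delta$. There are at least $T/(2W)$ full blocks. For every choice of signs, the comparator's expected payoff is at least
\begin{equation}\label{eq:oracle}
\frac{1-\alpha}{8q}\,p\Delta T .
\end{equation}

\emph{Step 3: runs that are not aligned are costly.}
Fix an algorithm. Probabilities now include the random signs. Incomplete runs have nonpositive payoff, so we consider complete runs only. Let $\varphi^j_i$ be the probability that run $j$ reaches layer $i$, and let $f^j_i$ be the probability that it pays a penalty there. For $q\le i<n$,
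\[
\varphi^j_{i+1}=\alpha\,(\varphi^j_i-f^j_i).
\]

Call gate $i$ \emph{stale} for run $j$ if $g(j+i)>g(i)$. In that case no time in $[j+o(i),j+i]$ is observed. The letter $m_i$ first appears at time $j+o(i)$ and does not affect survival before gate $i$. Given that the run reaches this gate, $m_i$ is therefore uniform and independent of the action. Hence $f^j_i=(1-1/A)\varphi^j_i$.

At least $\lambda_jn-3q$ gates are stale for run $j$, which gives
\begin{equation}\label{eq:survive}
\varphi^j_n\le\alpha^{n-q}A^{-\lambda_jn+3q}\,\varphi^j_q .
\end{equation}
If run $j$ is not aligned, then $\lambda_j>0$, so some gate $i\in[q,2q)$ is stale. At that gate,
\[
f^j_i\ge\tfrac12\varphi^j_i\ge\tfrac12\Bigl(\alpha^q\varphi^j_q-\sum_{i'<i}f^j_{i'}\Bigr).
\]
The expected penalty of the run is thus at least $\alpha^q\varphi^j_q/2$. Its expected outcome payoff is at most $\varphi^j_n\le\alpha^{n-q}\varphi^j_q\le\alpha^q\varphi^j_q/4$.

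Let $N_k$ be the sum of $\varphi^j_q$ over the runs of block $k$ that are not aligned. Their total expected payoff is at most
\begin{equation}\label{eq:cost}
-\alpha^qN_k/4 .
\end{equation}

\emph{Step 4: only exposing runs carry information.}
Call run $j$ \emph{exposing} if the shift $j$ exposes $n$. Equivalently, time $j+n$ is observed, and so is at least one of $j+n_0,\dots,j+n-1$. Such a run is not aligned, and $\lambda_j\ge\lambda$ because $n\equiv t^*\pmod q$.

Define the \emph{record} to consist of the algorithm's seed and the states $s_0,\dots,s_{T-1}$, with the following deletions. In each run $j$ that is not exposing, delete $y$ if $j+n\notin\cO$, and delete every occurrence of $x$ otherwise. Only unobserved information is deleted, so the record up to any time determines the action at that time.

A deleted $x$ is uniform given the preceding record, and hence so is the corresponding $y$. The conditional law of the next entry of the record therefore depends on the signs only when an exposing run is in layer $n-1$.

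Fix all signs except $\omega_k$. Let $\mathbb P_+$ and $\mathbb P_-$ be the laws of the record for $\omega_k=\pm1$, and put $\rho_k=\|\mathbb P_+-\mathbb P_-\|_{\mathrm{tv}}$. Two signs with means $z$ and $-z$ have relative entropy $z\ln\frac{1+z}{1-z}\le3z^2$ for $0\le z\le1/2$. Apply the chain rule in both directions, average over the other signs, and use~\eqref{eq:survive}. Since $A^{-\lambda n}=p^d$, we get
\[
\tfrac12\,\E\bigl[\mathrm{KL}(\mathbb P_+\|\mathbb P_-)+\mathrm{KL}(\mathbb P_-\|\mathbb P_+)\bigr]
\le3\Delta^2\sum_{\substack{j\text{ exposing}\\ \text{in block }k}}\varphi^j_n
\le C\Delta^2p^{1+d}N_k .
\]
The inequalities of Pinsker and Jensen then give
\begin{equation}\label{eq:tvbound}
\E\,\rho_k\le C\Delta\sqrt{p^{1+d}N_k}.
\end{equation}

\emph{Step 5: aligned runs earn little without information.}
Let $j$ be an aligned run of block $k$. Define $F_j=x\chi(a_{j+n-1})$ if the run reaches layer $n$, and $F_j=0$ otherwise. Given the signs, its expected outcome payoff is $\omega_kz_{j+n-1}\E F_j$.

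The variable $F_j$ is a function of the record. Along any continuation on which $F_j\ne0$, run $j$ occupies the whole interval $[j,j+n]$, so no exposing run is in progress. The conditional expectation of $F_j$ given the record up to time $j$ is therefore the same function of that record for all signs. Its absolute value is at most $p$, because $n$ resets must be avoided.

Averaging over $\omega_k$ bounds the expected payoff of the run by
\[
\tfrac12\Delta\,\bigl|\E_+F_j-\E_-F_j\bigr|\le\Delta\,p\,\rho_k .
\]

\emph{Step 6: conclusion.}
A block has at most $W$ aligned runs. By~\eqref{eq:cost} and~\eqref{eq:tvbound}, the algorithm's expected payoff from the runs of block $k$ is at most
\[
-\frac{\alpha^q}4N_k+CWp\Delta^2\sqrt{p^{1+d}N_k}\le CW^2p^{3+d}\Delta^4,
\]
where we maximized over $N_k\ge0$. There are at most $2T/W$ blocks, so its total expected payoff is at most
\[
C\,p\Delta T\cdot Wp^{2+d}\Delta^3\le Cc_0\,p\Delta T .
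\]
For small $c_0$, this is at most half of~\eqref{eq:oracle}. Converting payoffs to rewards, some fixed choice of signs gives regret at least $(1-\alpha)p\Delta T/(32q)$.
\end{proof}

\end{document}
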